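# Quadratic Discriminant Analysis under Moderate Dimension without a Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Cheng adapted quadratic discriminant analysis (QDA) to a dimension $p$ proportional to the sample sizes. They found the limiting misclassification rate of their generalized QDA under a finite fourth moment, a condition they believed to be minimal. We determine what is really needed. When the two dimension-to-sample ratios have different limits, their formula holds if and only if the standardized coordinates satisfy $x^3\mathbb P(|\xi|>x)\to0$. Heavier tails create a bias, which we compute explicitly and which can reduce the rule to random guessing between well separated classes. We estimate this bias from leverage scores and obtain a corrected QDA with no tuning parameter. It obeys the original formula under a moment of order $8/3$, even if the classes have different tails, and the order $8/3$ cannot be lowered. Under a moment of order $q\in[2,8/3)$, its error vanishes once the divergence between the classes reaches order $p^{4/q-1}$. No quadratic rule has a smaller exponent, even with known parameters.

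## 1 Introduction

Consider two populations in $\mathbb R^p$ with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. A classifier receives a sample $x_1,\dots,x_{n_1}$ from the first and a sample $y_1,\dots,y_{n_2}$ from the second, and must label a further point $z$. For sparse Gaussian models, optimal quadratic classifiers are studied in [7, 23]. When $p$ is proportional to the sample sizes, limiting error rates are known for linear rules [22], regularized QDA [11] and QDA under spiked covariances [19], again for Gaussian classes. Non-Gaussian classes are treated in [2, 24] under fourth moment conditions, and robust rules have been designed for elliptical classes [12]. We know of no limiting error formula for QDA in this regime when the independent components of the data lack a fourth moment.

Each rule below assigns $z$ to class 1 if and only if a statistic $\mathcal T$ is negative. The oracle rule, called the optimal QDA in [24], uses
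$$\mathcal T^O=(z-\mu_1)^T\Sigma_1^{-1}(z-\mu_1)-(z-\mu_2)^T\Sigma_2^{-1}(z-\mu_2)+\log\det(\Sigma_1\Sigma_2^{-1}).$$
Let $S_1,S_2$ be the unbiased sample covariance matrices, and put $D_1(z)=(z-\bar x)^TS_1^{-1}(z-\bar x)$ and $D_2(z)=(z-\bar y)^TS_2^{-1}(z-\bar y)$. The generalized QDA of Yang and Cheng [24] uses $\mathcal T^G=F_1(z)-F_2(z)$, where
$$F_i(z)=\Big(1-\frac p{n_i}\Big)D_i(z)+\log\det S_i-p\,l\Big(\frac p{n_i}\Big),\qquad l(c)=\frac{c-1}c\log(1-c)-1.$$
The misclassification rate is $R=\frac12(\mathbb P_{2|1}+\mathbb P_{1|2})$. Here $\mathbb P_{i|j}$ is the probability, given the training data, that a point from class $j$ receives label $i$. Superscripts indicate the rule.

We measure the separation of the classes by
$$K_1=\operatorname{tr}(\Sigma_1\Sigma_2^{-1})-p-\log\det(\Sigma_1\Sigma_2^{-1})+(\mu_1-\mu_2)^T\Sigma_2^{-1}(\mu_1-\mu_2)$$
and by $K_2$, defined with the indices exchanged. These are twice the Gaussian Kullback–Leibler divergences. If $p/n_i\to c_i\in(0,1)$, the main theorem of [24] can be written as $R^G-R^*\xrightarrow{i.p}0$ (see Remark 3.1), where
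$$R^*=\frac12\Big[\Phi\Big(-\frac{K_1}{\psi\sqrt p}\Big)+\Phi\Big(-\frac{K_2}{\psi\sqrt p}\Big)\Big],\qquad \psi^2=\frac{2c_1}{1-c_1}+\frac{2c_2}{1-c_2}.\tag{1.1}$$
Its proof uses four moments, and its authors believed that no weaker moment assumption would do.

Some tail condition is needed. Take standardized $t(2.5)$ coordinates, $n_2=2n_1$, $\Sigma_1=\Sigma_2=I$ and $|\mu_1-\mu_2|^2=p^{0.7}$. Then $R^*\to0$, but we will see that $R^G\to1/2$. On the other hand, four moments are too many. Although each $D_i(z)$ can fluctuate on a scale larger than $\sqrt p$, the leading fluctuations cancel in $\mathcal T^G$. What fails first is the centering.

Section 2 computes this centering error under finite variance and removes it with a leverage correction. Section 3 shows that, for $c_1\ne c_2$, formula (1.1) holds for the generalized QDA exactly when $x^3\mathbb P(|\xi|>x)\to0$. It also shows that the corrected rule lowers the critical order from $3$ to $8/3$, and that no quadratic rule goes further. These theorems assume neither symmetry nor regular variation. Section 4 gives examples, and the proofs are in Appendix A.

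The closest results on heavy tails come from random matrix theory. Fluctuations of linear spectral statistics under power tails of index in $(2,4)$ are derived in [6, 16]. For sample *correlation* matrices, Heiny and Parolya [13] proved the logarithmic law for tail index above 3. Li, Pan, Xie and Zhou [15] found $x^3\mathbb P(|\xi|>x)\to0$ to be necessary and sufficient for the universal central limit theorem for such matrices; see also [14]. That threshold arises from a variance, while ours arises from a bias. The index $8/3$ also appears in [5], for the smallest eigenvalue of a sample covariance matrix. Our proofs use Girko's method of perpendiculars (as in [13]), Trotter's operator method [21] and the martingale decompositions of [4].

## 2 Methodology – Remove the Tail Effect

The following three conditions are assumed throughout.

**Condition 2.1** [Population]. We have $x_j=\Sigma_1^{1/2}x_j^0+\mu_1$ and $y_j=\Sigma_2^{1/2}y_j^0+\mu_2$. The coordinates of $x_j^0$ and $y_j^0$ are i.i.d. copies of $\xi_1$ and $\xi_2$, respectively. These two laws have mean 0 and variance 1 and do not depend on $p$. All observations, including $z$, are independent.

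**Condition 2.2** [Dimensionality]. As $p\to\infty$ through the integers, $p/n_i\to c_i\in(0,1)$ for $i=1,2$.

**Condition 2.3** [Covariance Matrix]. Both $\Sigma_i$ are positive definite, and $\lambda_{\max}(\Sigma_1\Sigma_2^{-1})+\lambda_{\max}(\Sigma_2\Sigma_1^{-1})=o(\sqrt p)$.

For $q\in[2,8/3]$, we say that $\mathrm M(q)$ holds if $\mathbb E|\xi_1|^q+\mathbb E|\xi_2|^q<\infty$, and we set
$$\rho_p=p^{4/q-1}.$$
Thus $\mathrm M(2)$ always holds, and $\rho_p=\sqrt p$ when $q=8/3$.

**Remark 2.1.** Besides four moments, [24] assumes that the eigenvalues of $\Sigma_i$ are bounded above and below and that six normalized matrix functionals converge. Condition 2.3 replaces these requirements.

### 2.1 Tail distortion of the generalized QDA

Define
$$g(s)=\log(1+s)-\frac s{1+s},\qquad h_i(t)=t\,\mathbb E\,g(\xi_i^2/t),\qquad b_p=p\,\{h_1(n_1)-h_2(n_2)\}.$$

**Theorem 2.1.** *Assume $\mathrm M(q)$. If $z$ comes from class 1, then*
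$$\mathcal T^G=-K_1+b_p+\psi\sqrt p\,Z_1+o_p(K_1+\rho_p).$$
*If $z$ comes from class 2, then*
$$\mathcal T^G=K_2+b_p+\psi\sqrt p\,Z_2+o_p(K_2+\rho_p).$$
*In both cases, $\sup_x|\mathbb P(Z_i\le x\mid\text{training data})-\Phi(x)|\xrightarrow{i.p}0$.*

Since $g(s)\le s^2/2$ for $s\ge0$, the bias $b_p$ is bounded when fourth moments exist. This is why it does not appear in [24].

### 2.2 A leverage-corrected version of QDA

The bias depends on the laws of the unobserved variables $\xi_i$, but it can be estimated. The leverage score of $x_j$ is $H_j=1/n_1+D_1(x_j)/(n_1-1)$. Put
$$\hat\beta_1=-\sum_{j=1}^{n_1}\log\frac{n_1(1-H_j)}{n_1-p-1},$$
and define $\hat\beta_2$ in the same way from the second sample. The *leverage-corrected QDA* uses
$$\mathcal T^L=\mathcal T^G-\hat\beta_1+\hat\beta_2 .$$
It is affine invariant and needs no further matrix inversion. The statistics are well defined with probability tending to one, and the rules may be defined arbitrarily otherwise.

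**Theorem 2.2.** *Under $\mathrm M(q)$, we have $\hat\beta_i=p\,h_i(n_i)+o_p(\rho_p)$. Hence both expansions in Theorem 2.1 hold for $\mathcal T^L$ with $b_p$ replaced by $0$.*

### 2.3 An interpretation of the correction

The following picture is heuristic and is not used in the proofs. A standardized training entry of size $\sqrt{ns}$ inflates one sample variance by the factor $1+s$. This raises the log-determinant by $\log(1+s)$ and lowers the expected quadratic term by $s/(1+s)$. The net effect is $g(s)$, and summing over all entries gives $p\,h_i(n_i)$. The same entry divides the corresponding $1-H_j$ by about $1+s$, so the leverage scores record it.

To second order in the centered scores, $\hat\beta_i$ is an affine function of Mardia's kurtosis statistic [17]. It is also related to the jackknife, because $1-H_j$ is proportional to a ratio of leave-one-out and full determinants. However, the jackknife correction of $\log\det S_i$ would essentially add $\hat\beta_i$. We subtract it, because the quadratic term has a larger bias of the opposite sign.

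## 3 Misclassification Rate Results

### 3.1 Rates of the corrected and the generalized QDA

**Theorem 3.1.** *Assume $\mathrm M(8/3)$.*

*(i) $R^L-R^*\xrightarrow{i.p}0$.*

*(ii) If $b_p=O(\sqrt p)$ or $K_1+K_2=O(\sqrt p)$, then*
$$R^G-\frac12\Big[\Phi\Big(-\frac{K_1-b_p}{\psi\sqrt p}\Big)+\Phi\Big(-\frac{K_2+b_p}{\psi\sqrt p}\Big)\Big]\xrightarrow{i.p}0 .$$

**Remark 3.1.** Part (ii) contains Theorem 3.1 of [24]. The parameters $T,\widetilde T$ there are the limits of $K_1/\sqrt p$ and $K_2/\sqrt p$. If these are infinite, both formulas give zero. If they are finite, then $\|\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}-I\|_F^2=O(\sqrt p)$ under the conditions of [24], and likewise with the indices exchanged. The constants $M_1,\dots,M_6$ of that paper then equal 1. The fourth moment drops out of its two variances, and both become $\psi^2$.

### 3.2 The exact tail condition

Let $\xi_1$ and $\xi_2$ have the law of a single variable $\xi$, and fix the sequences $n_1(p)$ and $n_2(p)$. We say that a rule *obeys (1.1)* if $R-R^*\xrightarrow{i.p}0$ for every sequence of parameters satisfying Condition 2.3.

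**Theorem 3.2.** *Let $\xi$ be any variable with mean 0 and variance 1.*

*(i) Suppose $c_1\ne c_2$. The generalized QDA obeys (1.1) if and only if*
$$\lim_{x\to\infty}x^3\,\mathbb P(|\xi|>x)=0 .$$

*(ii) The corrected QDA obeys (1.1) if $\mathbb E|\xi|^{8/3}<\infty$, and only if $x^{8/3}\mathbb P(|\xi|>x)\to0$. The same holds for the generalized QDA when $n_1=n_2$.*

The necessity proofs use only parameters allowed in [24], so necessity does not come from our larger parameter space. Part (ii) identifies the critical order. It leaves open the laws with $x^{8/3}\mathbb P(|\xi|>x)\to0$ and $\mathbb E|\xi|^{8/3}=\infty$.

For power tails, the failure in part (i) can be described exactly.

**Corollary 3.1.** *Suppose $c_1>c_2$ and $\mathbb P(|\xi|>x)\sim\theta x^{-\nu}$, where $\theta>0$ and $2<\nu\le3$. With $\mathrm B$ the beta function, put*
$$b_*=\theta\,\mathrm B(\nu/2,\,2-\nu/2)\,\big(c_1^{\nu/2-1}-c_2^{\nu/2-1}\big).$$
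*Then $b_p\sim b_*p^{2-\nu/2}$, and the following hold.*

*(i) If $\nu=3$, the formula of Theorem 3.1(ii) holds with $b_*\sqrt p$ in place of $b_p$.*

*(ii) If $\nu<3$, then $R^G\xrightarrow{i.p}1/2$ when $\limsup K_1/p^{2-\nu/2}<b_*$, and $R^G\xrightarrow{i.p}0$ when $\liminf K_1/p^{2-\nu/2}>b_*$.*

### 3.3 Comparison with the optimal QDA and other quadratic rules

A *quadratic rule* is one whose statistic is a polynomial in $z$ of degree at most two. Its coefficients may depend in any way on the training data and on the true distributions.

**Theorem 3.3.** *(i) Assume $\mathrm M(q)$ and $\liminf\min(K_1,K_2)/p^{4/q-1}>0$. Then $R^O\to0$. If $q<8/3$, then also $R^L\xrightarrow{i.p}0$.*

*(ii) Let $\xi_1,\xi_2$ be standardized $t(\nu)$ variables with $2<\nu<4$. Let $\mu_1=\mu_2=0$, $\Sigma_1=I$ and $\Sigma_2=(1+\epsilon_p)^2I$, where $0<\epsilon_p=o(p^{2/\nu-1})$, so that $K_1\sim K_2\sim2p\epsilon_p^2=o(p^{4/\nu-1})$. Then the infimum of $R$ over all quadratic rules tends to $1/2$.*

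Taking $\nu$ slightly above $q$ shows that no quadratic rule improves the exponent $4/q-1$. In particular, for $q<8/3$ no quadratic rule obeys (1.1) for all laws with $q$ moments. We make no claim about non-quadratic classifiers.

**Remark 3.2.** The "hard" case of [24] has $K_1\asymp K_2\asymp\sqrt p$. By Remark 3.1, the oracle variance $\psi_0^2$ of that paper vanishes there, whereas its Theorem 3.2 assumes $\psi_0^2\ne0$. Theorem 3.3(i) shows that in this case $R^O\to0$ under $\mathrm M(8/3)$. The gap between a rule obeying (1.1) and the oracle is therefore asymptotically $R^*$ itself.

## 4 Examples

The numbers in this section are values of the limit formulas, not simulation results.

For standardized $t(3)$ coordinates, $\theta=4/(3\pi)$ and $b_*=\frac23(\sqrt{c_1}-\sqrt{c_2})$. Take $c_1=0.25$, $c_2=0.01$ and $K_1=K_2=\sqrt p$. The two error probabilities of the generalized QDA tend to about $0.188$ and $0.063$, so $R^G$ tends to about $0.126$. Both error probabilities of the corrected rule tend to about $0.114$.

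For heavier tails the two rules differ in order. Take $t(\nu)$ coordinates and $c_1\ne c_2$. The table gives the infimum of the exponents $\gamma$ for which $\min(K_1,K_2)\ge p^\gamma$ guarantees a vanishing error.

| Degrees of freedom | Generalized QDA | Corrected QDA |
|---|---|---|
| $\nu\ge3$ | $1/2$ | $1/2$ |
| $8/3<\nu<3$ | $2-\nu/2$ | $1/2$ |
| $2<\nu\le8/3$ | $2-\nu/2$ | $4/\nu-1$ |

At $\nu=2.5$ the exponents are $0.75$ and $0.6$. So in the example of Section 1, $R^G\to1/2$ while $R^L\to0$.

## Appendix A. Proofs of the main results

### A.1 Preliminaries

Put $r=q/2\in[1,4/3]$ and $\delta=p^{1/r-1}$. Then
$$\rho_p=p\delta^2,\qquad p^{-1/4}\le\delta\le1,\qquad p^{1-r}\le\delta .$$
We write $|w|_s$ for the $\ell_s$ norm, $|w|=|w|_2$, and $\|Y\|_s$ for the $L^s$ norm. For a matrix $M$, $\|M\|$ is the spectral norm and $M^\circ$ is $M$ with its diagonal set to zero. Constants $C$ may change from line to line. We use the following published results.

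- **(F1)** [20, Theorem 1]. Let $Y$ be $N\times p$ with i.i.d. entries of a fixed nondegenerate law, and let $N\ge(1+\epsilon)p$. There are $s_0,s_1>0$ such that, for large $N$ and every nonrandom $B$, $\mathbb P\{s_{\min}(Y+B)\le s_0\sqrt N\}\le e^{-s_1N}$.
- **(F2)** [3]. Martingale differences satisfy $\mathbb E|\sum d_j|^r\le2\sum\mathbb E|d_j|^r$ for $1\le r\le2$.
- **(F3)** [10, Theorem 5.2]. Let $u$ have i.i.d. coordinates of a fixed law with mean 0 and variance 1. If $M$ is symmetric and nonrandom with $\|M^\circ\|/\|M^\circ\|_F\to0$, then $u^TM^\circ u/(\sqrt2\|M^\circ\|_F)\xrightarrow{D}N(0,1)$.
- **(F4)** [4, Theorem 3.6]. Let $X$ be $p\times n$ with i.i.d. standardized entries and $p/n\to c\in(0,1)$. The spectral distribution of $XX^T/n$ converges to the Marchenko–Pastur law, whose first two inverse moments are $(1-c)^{-1}$ and $(1-c)^{-3}$.
- **(F5)** [8]. A nonconstant polynomial $F$ of degree at most two in independent standard normal variables satisfies $\mathbb P(|F|\le t)\le C(t^2/\operatorname{Var}F)^{1/4}$, with $C$ absolute.
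- **(F6)** Esseen's inequality [18, Chapter III]: $\sup_x\mathbb P(|Y-x|\le t)\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{\mathrm isY}|\,ds$.

Until the end of Section A.2, $(\xi,n,c,h)$ stands for either $(\xi_i,n_i,c_i,h_i)$, and $u$ is a vector of i.i.d. copies of $\xi$. A family of variables $Y$ is called *$r$-u.i.* if the variables $|Y|^r$ are uniformly integrable. The first lemma rests on a truncation argument as in [9].

**Lemma A.1.** *(i) Let the $Y_j$ belong to a fixed $r$-u.i. family, and let $\mathbb E_j$ be conditional expectations along a filtration. For each $\epsilon>0$ and all nonrandom $w$,*
$$\Big\|\sum_jw_j(\mathbb E_j-\mathbb E_{j-1})Y_j\Big\|_r\le C_\epsilon|w|_2+\epsilon|w|_r .$$
*(ii) For nonrandom symmetric $M$, we have $\|u^TM^\circ u\|_2=\sqrt2\|M^\circ\|_F$ and*
$$\|u^TMu-\operatorname{tr}M\|_r\le C_\epsilon\|M\|_F+\epsilon|\operatorname{diag}M|_r .$$
*(iii) The variables $(w^Tu)^2$ with $|w|\le1$, in all dimensions, are $r$-u.i.*

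*Proof.* For (i), split $Y_j$ into a part bounded by $C_\epsilon$ and a part of $L^r$ norm at most $\epsilon/4$. Use orthogonality for the first and (F2) for the second. The equality in (ii) is a direct computation, and the inequality then follows from (i) with $Y_j=u_j^2$. For (iii), split $\xi$ into a centered bounded part and a centered part of $L^q$ norm at most $\epsilon$. By the Marcinkiewicz–Zygmund inequality, the corresponding parts of $w^Tu$ have $L^4$ norm at most $C_\epsilon$ and $L^q$ norm at most $C\epsilon$. Since $q<4$, the claim follows. ∎

Fix $\kappa\in(0,1)$, to be chosen in Step 1 below. For $s\ge\kappa-1$, let
$$f_1(s)=\frac1{1+s}-1+s,\qquad f_2(s)=\log(1+s)-s .$$
Extend both to $C^4$ functions on $\mathbb R$ with bounded derivatives of orders 1 to 4. This also extends $g=f_1+f_2$. Each $f\in\{f_1,f_2,g\}$ has $f(0)=f'(0)=0$, so
$$|f(s+t)-f(s)|\le C|t|\min(1,|s|+|t|).\tag{A.1}$$
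Let $m(s)=\min(s^2,|s|)$. Since $m(s)\le|s|^r\min(1,|s|^{2-r})$, dominated convergence gives
$$n\,\mathbb E\,m\big((\xi^2+1)/n\big)=o(n^{1-r})=o(\delta).\tag{A.2}$$
In particular, $\eta(f):=n\,\mathbb Ef(\xi^2/n)=o(\delta)$. Note that $\eta(f_1)+\eta(f_2)=h(n)$.

**Lemma A.2.** *Let $f\in\{f_1,f_2,g\}$ and $\Xi=\sum_{j\le n}w_j(u_j^2-1)$, where $0\le w_j\le C/n$. The following estimates are uniform in $w$ and $Q$.*

*(i) $\mathbb E|\Xi|=o(\delta)$ and $\mathbb Ef(\Xi)=\sum_j\mathbb Ef(w_j\xi^2)+o(\delta^2)$.*

*(ii) Suppose $\|\Delta_1\|_2=O(n^{-1/2})$, $\Delta_2=o(\delta)$ is nonrandom, and $\|\Delta_3\|_1=o(\delta^2)$. Then*
$$\mathbb E|f(\Xi+\Delta_1+\Delta_2+\Delta_3)-f(\Xi)|=o(\delta^2).$$

*(iii) Let $Q$ be a nonrandom orthogonal projection in $\mathbb R^n$ of rank $k\ge n-p$. Put $U=u^TQu/k-1$ and $\chi(Q)=n^{-1}\sum_j(nQ_{jj}/k-1)^2$. Then $\mathbb E|U|=o(\delta)$ and*
$$|\mathbb Ef(U)-\eta(f)|\le o(\delta^2)+o(\delta)\chi(Q).$$

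*Proof.* (i) The first claim follows from Lemma A.1(i). Put $Y_j=w_j(u_j^2-1)$ and $\vartheta_j=\mathbb E\,m(Y_j)$, so that $\sum\vartheta_j=o(\delta)$ by (A.2). Define the operators $\mathcal P_j\phi(s)=\mathbb E\phi(s+Y_j)$ and $\mathcal D_j=\mathcal P_j-I$. Since $\mathbb EY_j=0$, Taylor's formula gives
$$\|\mathcal D_j\phi\|_\infty\le2\vartheta_j\max(\|\phi'\|_\infty,\|\phi''\|_\infty).$$
The operators commute with differentiation, so $\|\mathcal D_i\mathcal D_jf\|_\infty\le C\vartheta_i\vartheta_j$. Telescoping twice,
$$\mathcal P_1\cdots\mathcal P_n=I+\sum_j\mathcal D_j+\sum_{i<j}\mathcal P_1\cdots\mathcal P_{i-1}\mathcal D_i\mathcal D_j .$$
Applying this to $f$ at $s=0$ gives $\mathbb Ef(\Xi)=\sum_j\mathbb Ef(Y_j)+o(\delta^2)$. By (A.1), $\mathbb E|f(Y_j)-f(w_ju_j^2)|\le Cw_j^2$, and these errors sum to $O(1/n)=o(\delta^2)$.

(ii) Remove the perturbations one at a time, using (A.1). Removing $\Delta_3$ costs at most $C\|\Delta_3\|_1$. Removing $\Delta_2$ costs at most $C|\Delta_2|\,\mathbb E(|\Xi|+|\Delta_1|+|\Delta_2|)=o(\delta^2)$. By Cauchy–Schwarz, removing $\Delta_1$ costs at most $C\|\Delta_1\|_2\{\mathbb E(|\Xi|+|\Delta_1|)\}^{1/2}=o(n^{-1/2})=o(\delta^2)$.

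(iii) We have $U=\Xi+\Delta_1$ with $w_j=Q_{jj}/k$ and $\|\Delta_1\|_2^2\le2/k$. By (i) and (ii), it remains to compare $\sum_j\mathbb Ef(w_j\xi^2)$ with $\eta(f)$. For $s,t\ge0$,
$$|f(ts)-f(s)-(t-1)sf'(s)|\le C(t-1)^2m(s).$$
For $t\ge1/2$ this follows from $|f''(x)|\le3(1+x)^{-2}$ on $[0,\infty)$. For $t<1/2$, each of the three terms is $O(m(s))$. Take $s=\xi^2/n$ and $t=nw_j$, and sum over $j$. The linear terms cancel because $\sum w_j=1$, and (A.2) finishes the proof. ∎

We now state the main tool. In it and in its proof, $x_1,\dots,x_n$ are the columns of a $p\times n$ matrix $X$ of i.i.d. copies of $\xi$. Set
$$W=\sum_j(x_j-\bar x)(x_j-\bar x)^T,\qquad\Omega=\{\lambda_{\min}(W)\ge\kappa n\},\qquad\mathcal L=\log\det\frac W{n-1}-p\,l(p/n).$$
Let $A=(n-p)W^{-1}$ on $\Omega$ and $A=0$ otherwise, so that $\|A\|\le1/\kappa$. Let $J=p^{-1}\mathbf 1\mathbf 1^T$, and let $\hat\beta$ be the leverage statistic of this sample.

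**Proposition A.1.** *Suppose $\mathbb E|\xi|^q<\infty$. For small enough $\kappa$, $\mathbb P(\Omega)\to1$ and the following hold.*

*(a) $A=I+\alpha J+\mathcal E$, where $\alpha\to0$ is nonrandom and $\sup_{|v|=1}\|v^T\mathcal Ev\|_r=o(\delta)$.*

*(b) $\operatorname{tr}A-p+\mathcal L=p\,h(n)+o_p(\rho_p)$.*

*(c) $\hat\beta=p\,h(n)+o_p(\rho_p)$.*

*(d) $p^{-1}\|A-I\|_F^2\xrightarrow{i.p}c/(1-c)$.*

### A.2 Proof of Proposition A.1

Let $\bar x_{(j)}$ and $W_j$ be the mean and the scatter matrix of the sample without $x_j$. Then $W=W_j+\tilde x_j\tilde x_j^T$, where $\tilde x_j=\sqrt{1-1/n}\,(x_j-\bar x_{(j)})$. Put $\Omega_j=\{\lambda_{\min}(W_j)\ge\kappa n\}\subset\Omega$ and $\Omega_*=\bigcap_j\Omega_j$. Let $A_j=(n-p)W_j^{-1}$ on $\Omega_j$ and $A_j=0$ otherwise, and set
$$V_j=(n-p+\tilde x_j^TA_j\tilde x_j)/n\ \ge\ 1-p/n .$$
On $\Omega_j$, the Sherman–Morrison formula gives
$$A_j-A=\frac{A_j\tilde x_j\tilde x_j^TA_j}{nV_j},\qquad A\tilde x_j=\frac{n-p}{nV_j}A_j\tilde x_j,\qquad1-H_j=\frac{n-1}n\cdot\frac{n-p}{nV_j}.\tag{A.3}$$
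In particular, $0\le\operatorname{tr}A_j-\operatorname{tr}A\le1/\kappa$ on $\Omega_j$.

By Lemma A.1(iii), $|\bar x_{(j)}|^2$ is a bounded multiple of an average of $r$-u.i. variables, so it is $r$-u.i. Let $M$ be symmetric, independent of $x_j$, and of norm at most $C$. Expanding $\tilde x_j$ and using Lemma A.1(ii), we get, uniformly in $M$,
$$\|\tilde x_j^TM\tilde x_j-x_j^TMx_j\|_r=O(1),\qquad\|\tilde x_j^TM\tilde x_j-\operatorname{tr}M\|_r=o(p\delta).\tag{A.4}$$

**Step 1. There is $\kappa\in(0,(1-c)/2)$ with $\mathbb P(\Omega_j^c)=O(n^{-4})$.**

Let $Y$ be the $(n-1)\times p$ matrix with rows $x_k^T$, $k\ne j$. Apply (F1) to each shift $-s\mathbf 1e_i^T$ with $i\le p$, $s\in s_0\mathbb Z$ and $|s|\le n^3$. By a union bound and Markov's inequality, outside an event of probability $O(n^{-4})$ all the shifted matrices have $s_{\min}>s_0\sqrt{n-1}$, and $|\bar x_{(j)}|\le n^2$.

Given a unit vector $v$, choose $i$ with $|v_i|\ge p^{-1/2}$. Some grid point $s$ then satisfies $|sv_i-\bar x_{(j)}^Tv|\le s_0/2$. Hence
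$$(v^TW_jv)^{1/2}=|Yv-(\bar x_{(j)}^Tv)\mathbf 1|\ge|(Y-s\mathbf 1e_i^T)v|-\tfrac{s_0}2\sqrt{n-1}\ge\tfrac{s_0}2\sqrt{n-1}.$$

This proves the claim. Part (d) now follows from (F4), because $W$ is a rank one perturbation of $XX^T$ and the spectrum of $W/n$ lies in $[\kappa,\infty)$ on $\Omega$.

**Step 2. The diagonals of the row projections are nearly constant.**

Qualitative results of this kind are in [1], but we need a rate. Let $X_1,\dots,X_p\in\mathbb R^n$ be the rows of $X$, and let $Q_k$ project onto the orthogonal complement of $\mathbf 1,X_1,\dots,X_{k-1}$. Its rank is at least $n-k$, with equality on $\Omega$. We claim that
$$\max_{k\le p}\mathbb E\chi(Q_k)=o(\delta).\tag{A.5}$$
Clearly $\chi(Q_1)=0$. For $k\ge2$, let $M_j$ be $n$ times the inverse of the leading $(k-1)\times(k-1)$ block of $W_j$, padded with zeros, and let $M_j=0$ off $\Omega_j$. Then $\|M_j\|\le1/\kappa$, and on $\Omega_j$,
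$$(Q_k)_{jj}=(1-1/n)\,(1+\tilde x_j^TM_j\tilde x_j/n)^{-1}.$$
The blocks of $W_1$ and $W_2$ each differ from that of $W$ by a positive semidefinite matrix of rank at most one. So $|\operatorname{tr}M_1-\operatorname{tr}M_2|\le1/\kappa$ on $\Omega_1\cap\Omega_2$, and (A.4) gives $\mathbb E|(Q_k)_{11}-(Q_k)_{22}|=o(\delta)$. Finally,
$$\chi(Q)=\frac1{2(\operatorname{rank}Q)^2}\sum_{i,j}(Q_{ii}-Q_{jj})^2,\qquad|Q_{ii}-Q_{jj}|\le1 .$$
Exchangeability of the columns yields (A.5).

**Step 3. The mean of $\operatorname{tr}A$, and the log-determinant.**

Put $U_k=X_k^TQ_kX_k/\operatorname{rank}Q_k-1$, which has mean zero given the earlier rows. On $\Omega$, the numbers $X_k^TQ_kX_k$ are the successive Schur complements of $W$. Each is at least $\lambda_{\min}(W)$, so $1+U_k\ge\kappa$. Moreover, on $\Omega$,
$$A_{pp}=\frac1{1+U_p}=1-U_p+f_1(U_p),\qquad\det W=\prod_{k=1}^p(n-k)(1+U_k).$$
The function $1-s+f_1(s)$ is bounded on $[-1,\infty)$. So Step 1, Lemma A.2(iii), (A.5) and exchangeability of the rows give
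$$p^{-1}\mathbb E\operatorname{tr}A=\mathbb EA_{pp}=1+\eta(f_1)+o(\delta^2).\tag{A.6}$$

Comparison with an integral gives $\sum_{k\le p}\log\frac{n-k}{n-1}=p\,l(p/n)+O(1)$. Thus $\mathcal L=\sum_k\phi(U_k)+O(1)$ on $\Omega$, where $\phi(s)=s+f_2(s)$. Center each term at its conditional mean given the earlier rows. Since $\phi(s)^2\le C|s|$ on $[-1,\infty)$, the resulting martingale has variance at most $C\sum_k\mathbb E|U_k|=o(p)$. By Lemma A.2(iii) and (A.5), the conditional means sum to $p\,\eta(f_2)+o_p(p\delta^2)$. Therefore
$$\mathcal L=p\,\eta(f_2)+o_p(\rho_p).\tag{A.7}$$

**Step 4. Proof of (a).**

Let $\mathbb E_j$ denote expectation given $x_1,\dots,x_j$. For a unit vector $v$, put $Y_j=n\,v^T(A_j-A)v$. By (A.3),
$$|Y_j|\le C(v^TA_j\tilde x_j)^2+(n/\kappa)1_{\Omega_j^c}.$$
By Lemma A.1(iii), applied conditionally on $A_j$, and Step 1, these variables are $r$-u.i. over all $j$, $v$ and $p$. Since $A_j$ does not depend on $x_j$,
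$$v^T(A-\mathbb EA)v=-n^{-1}\sum_j(\mathbb E_j-\mathbb E_{j-1})Y_j .$$
By Lemma A.1(i), its $L^r$ norm is $o(\delta)$, uniformly in $v$.

Exchangeability of the rows gives $\mathbb EA=a_0I+\alpha J$, and $|\alpha|\le1/\kappa$ because $0\preceq A\preceq I/\kappa$. By (A.6), $a_0=1+o(\delta)$. This proves the bound on $\mathcal E=A-I-\alpha J$. It also gives $\operatorname{tr}A=p+o_p(p)$, so $V_j\xrightarrow{i.p}1$ by (A.4).

It remains to show that $\alpha\to0$. Take $v=\mathbf 1/\sqrt p$ and $\zeta_j=(v^TA_j\tilde x_j)(x_j^Tv)$. We have $W=\sqrt{1-1/n}\sum_j\tilde x_jx_j^T$, and $v^TAWv=n-p$ on $\Omega$. With (A.3), this gives
$$1=\sqrt{1-1/n}\;n^{-1}\sum_j\zeta_j/V_j\quad\text{on }\Omega_* .$$
The $\zeta_j$ are uniformly integrable, while $1_{\Omega_*}/V_j$ is bounded and tends to 1 in probability. Taking expectations yields $\mathbb E\zeta_1\to1$. By independence,
$$\mathbb E\zeta_1=\sqrt{1-1/n}\;\mathbb Ev^TA_1v=a_0+\alpha+o(1).$$
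Hence $\alpha\to0$.

**Step 5. Proof of (b).**

Put $\Upsilon_j=\operatorname{tr}A_j-\operatorname{tr}A-n^{-1}\operatorname{tr}A_j^2$. On $\Omega_j$, it is bounded and equals $\tilde x_j^TA_j^2\tilde x_j/(nV_j)-n^{-1}\operatorname{tr}A_j^2$. This tends to zero in probability, by (A.4) and $V_j\xrightarrow{i.p}1$. Off $\Omega_j$, it is $O(p)$. So $\mathbb E\Upsilon_1^2\to0$, and
$$\operatorname{Var}(\operatorname{tr}A)=\sum_j\mathbb E\{(\mathbb E_j-\mathbb E_{j-1})\Upsilon_j\}^2\le n\,\mathbb E\Upsilon_1^2=o(p).$$
Together with (A.6), this gives
$$\|\operatorname{tr}A-p-p\,\eta(f_1)\|_1=o(\rho_p).\tag{A.8}$$
Adding (A.7) proves (b).

**Step 6. Proof of (c).**

Put $\omega_j=n(1-H_j)/(n-p-1)$. On $\Omega_*$ we have $\sum_jH_j=p+1$, so $\sum_j\omega_j=n$. By (A.3), $1/\omega_j=(1+\epsilon_n)V_j\ge\kappa$ there, with a nonrandom $\epsilon_n=O(1/n)$. Thus, on $\Omega_*$,
$$\hat\beta=\sum_j(\omega_j-1-\log\omega_j)=\sum_jg\big((1+\epsilon_n)V_j-1\big).$$
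Write $(1+\epsilon_n)V_j-1=\Xi_j+\Delta_1+\Delta_2+\Delta_3$, where
$$\Xi_j=\frac1n\sum_{i=1}^p(X_{ij}^2-1),\qquad\Delta_1=\frac{x_j^TA_j^\circ x_j}n,\qquad\Delta_2=\frac pn\,\eta(f_1),$$
$$n\Delta_3=\sum_i\{(A_j)_{ii}-1\}(X_{ij}^2-1)+\{\operatorname{tr}A_j-p-p\,\eta(f_1)\}+(\tilde x_j^TA_j\tilde x_j-x_j^TA_jx_j)+n\epsilon_nV_j .$$
Step 4 gives $\|(A_j)_{ii}-1\|_r=o(\delta)$. By (F2), applied conditionally on $A_j$, the first term of $n\Delta_3$ has $L^r$ norm $o(p^{1/r}\delta)=o(p\delta^2)$. The second has $L^1$ norm $o(p\delta^2)$, by (A.8) and $\|\operatorname{tr}A_j-\operatorname{tr}A\|_1=O(1)$. The last two have bounded $L^1$ norms.

Lemma A.2(ii) therefore gives $\hat\beta=\sum_jg(\Xi_j)+o_p(\rho_p)$. The $\Xi_j$ are i.i.d. By Lemma A.2(i), the last sum has mean $p\,h(n)+o(\rho_p)$. Its variance is $o(p)$, because $g(s)^2\le C|s|$ on $[-1,\infty)$. This proves (c). ∎

### A.3 Proof of Theorems 2.1 and 2.2

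Leverage scores are affine invariant, so the first claim of Theorem 2.2 is Proposition A.1(c). It remains to prove Theorem 2.1. By symmetry we may take $z=\mu_1+\Sigma_1^{1/2}u$.

Apply Proposition A.1 to the two standardized samples. Denote the resulting matrices by $A=I+\alpha_1J+\mathcal E_1$ and $B=I+\alpha_2J+\mathcal E_2$, and the centered log-determinants by $\mathcal L_1,\mathcal L_2$. Put
$$\Gamma=\Sigma_2^{-1/2}\Sigma_1^{1/2},\quad\Theta=\Gamma^T\Gamma,\quad d=\Sigma_2^{-1/2}(\mu_1-\mu_2),\quad\Lambda=1+\|\Theta\|=o(\sqrt p),\quad\mathcal K=K_1+\rho_p .$$
Let $\lambda=(\lambda_i)$ be the eigenvalues of $\Theta$, and let $t_i=\sqrt{\lambda_i}-1$. Since $\lambda_i-1-\log\lambda_i\ge t_i^2$, we have $|t|^2+|d|^2\le K_1$. From $\lambda_i-1=2t_i+t_i^2$ and Hölder's inequality,
$$|\lambda-\mathbf 1|_r\le2\sqrt{\rho_pK_1}+K_1\le2\mathcal K,\qquad\delta|\lambda-\mathbf 1|_1\le2\mathcal K,\qquad|\lambda-\mathbf 1|_2\le2\sqrt{\Lambda K_1}=o(\mathcal K).\tag{A.9}$$
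By Jensen's inequality, the same bounds hold for $\operatorname{diag}(\Theta-I)$.

With probability tending to one, $\mathcal T^G$ equals
$$\Big(1-\frac1{n_1}\Big)(u-\bar x^0)^TA(u-\bar x^0)-\Big(1-\frac1{n_2}\Big)(\Gamma u+d-\bar y^0)^TB(\Gamma u+d-\bar y^0)+\log\det\Theta+\mathcal L_1-\mathcal L_2 .$$
Dropping the factors $1-1/n_i$ costs $O_p(1+K_1/p)$, because $\operatorname{tr}\Theta\le2p+2K_1$. The norms of $\bar x^0$ and $\bar y^0$ are $O_p(1)$. By their conditional variances, the terms linear in $u$ are $O_p(\sqrt{\Lambda(K_1+1)})$. The other terms containing a sample mean are $O_p(1+|d|)$. Part (a) of the proposition gives $d^TBd=|d|^2(1+o_p(1))$. So, with $M=A-\Gamma^TB\Gamma$, and for every $q\in[2,8/3]$,
$$\mathcal T^G=u^TMu-|d|^2+\log\det\Theta+\mathcal L_1-\mathcal L_2+o_p(K_1+\sqrt p).\tag{A.10}$$
We treat the three terms of $u^TMu=\operatorname{tr}M+\sum_iM_{ii}(u_i^2-1)+u^TM^\circ u$ in turn.

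*The trace.* We have
$$\operatorname{tr}M=\operatorname{tr}A-\operatorname{tr}B-\operatorname{tr}(\Theta-I)-\operatorname{tr}\{(\Gamma\Gamma^T-I)(B-I)\}.$$
Diagonalize $\Gamma\Gamma^T$ and use part (a). The last term then has $L^1$ norm at most $o(\delta)|\lambda-\mathbf 1|_1+O(\Lambda)=o(\mathcal K)$. By part (b),
$$\operatorname{tr}M-|d|^2+\log\det\Theta+\mathcal L_1-\mathcal L_2=-K_1+b_p+o_p(\mathcal K).$$

*The diagonal.* Decompose
$$M=(I-\Theta)+(\alpha_1J-\alpha_2\Gamma^TJ\Gamma)+(\mathcal E_1-\Gamma^T\mathcal E_2\Gamma).$$
The first matrix contributes $o_p(\mathcal K)$ to $\sum_iM_{ii}(u_i^2-1)$, by Lemma A.1(i) and (A.9). The diagonal of the second has $\ell_1$ norm $O(\Lambda)$, so it contributes $o_p(\sqrt p)$. The $i$th diagonal entry of the third has $L^r$ norm $o(\delta)(1+\Theta_{ii})$. By (F2), applied conditionally on the training data, its contribution has $L^r$ norm
$$o(\delta)\,(2p^{1/r}+|\lambda-\mathbf 1|_r)=o(\mathcal K).$$

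*The off-diagonal part.* Write $\Gamma=O\Theta^{1/2}$ with $O$ orthogonal, and put $N=(A-I)-O^T(B-I)O$. Then
$$\|M-N\|_F\le\|B\|(\|\Gamma\|+1)\|\Gamma-O\|_F\le C\sqrt{\Lambda K_1}.$$
Hence $u^TM^\circ u=u^TN^\circ u+o_p(\mathcal K)$.

Part (a) gives $\sup_{|v|=1}\mathbb E|v^T(A-I)v|\to0$, and likewise for $B$. Since $\|N\|\le C$, it follows that $\sum_iN_{ii}^2=o_p(p)$. Conditioning on $B$ and diagonalizing $O^T(B-I)O$, we also get $\operatorname{tr}\{(A-I)O^T(B-I)O\}=o_p(p)$. Part (d) now gives $2\|N^\circ\|_F^2/p\xrightarrow{i.p}\psi^2$, while $\|N^\circ\|\le C$. By (F3), applied conditionally on the training data, $Z_1=u^TN^\circ u/(\psi\sqrt p)$ has the stated property. Substituting the three terms into (A.10) completes the proof. ∎

### A.4 Proof of Theorem 3.1 and Corollary 3.1

Under $\mathrm M(8/3)$ we have $\rho_p=\sqrt p$. Pass to a subsequence on which $K_1/\sqrt p$ converges in $[0,\infty]$. If the limit is finite, the remainder in Theorem 2.1 is $o_p(\sqrt p)$, and therefore
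$$\mathbb P^G_{2|1}=\Phi\Big(-\frac{K_1-b_p}{\psi\sqrt p}\Big)+o_p(1).$$
If the limit is infinite, the hypothesis of (ii) gives $b_p=O(\sqrt p)$. Then $\mathcal T^G/K_1\xrightarrow{i.p}-1$, and both sides tend to zero. Class 2 is treated in the same way. For $\mathcal T^L$, use Theorem 2.2 and replace $b_p$ by 0. This proves Theorem 3.1.

Since $g'(s)=s/(1+s)^2$,
$$h(t)=t\int_0^\infty\frac s{(1+s)^2}\,\mathbb P(\xi^2>ts)\,ds.\tag{A.11}$$
Under the hypothesis of Corollary 3.1, dominated convergence gives $h(t)\sim\theta\,\mathrm B(\nu/2,2-\nu/2)\,t^{1-\nu/2}$. Hence $b_p\sim b_*p^{2-\nu/2}$, and part (i) follows from Theorem 3.1.

For $2<\nu<3$ we have $\max(1/2,\,4/\nu-1)<2-\nu/2$. So there is $q\in[2,8/3]$ with $q<\nu$ and $\rho_p=o(b_p)$. Theorem 2.1 then gives $\mathcal T^G=b_p-K_1+o_p(K_1+b_p)$ in class 1 and $\mathcal T^G=(b_p+K_2)(1+o_p(1))$ in class 2. Part (ii) follows. ∎

### A.5 Proof of Theorem 3.2

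**Sufficiency.** If $x^3\mathbb P(|\xi|>x)\to0$, then $\mathrm M(8/3)$ holds, and dominated convergence in (A.11) gives $h(t)=o(t^{-1/2})$. Thus $b_p=o(\sqrt p)$. If $n_1=n_2$, then $b_p=0$. All the sufficiency claims now follow from Theorem 3.1.

**Necessity of $x^{8/3}\mathbb P(|\xi|>x)\to0$.** Suppose that one of the two rules obeys (1.1), with any $c_1,c_2$. Put
$$T_0=p^{-1/2}\{u^T(A-B)u+\mathcal L_1-\mathcal L_2\},\qquad Y=p^{-3/4}(u^TBu-p).$$
For the corrected rule, replace $\mathcal L_i$ by $\mathcal L_i-\hat\beta_i$. These variables do not depend on the population parameters. For $\tau>0$ and $\sigma\in\{0,1,-1\}$, take
$$\Sigma_1=(1+\sigma p^{-1/4})I,\qquad\Sigma_2=I,\qquad|\mu_1-\mu_2|^2=\tau\sqrt p .$$
Then $K_i/\sqrt p\to\tau+\sigma^2/2$. Formula (A.10) needs only finite variance, and in class 1 it gives
$$\mathcal T/\sqrt p=T_0-\sigma Y-\sigma^2/2-\tau+o_p(1).\tag{A.12}$$
In class 2 with $\sigma=0$, it gives $\mathcal T/\sqrt p=T_0+\tau+o_p(1)$. Since $\mathbb ER-R^*\to0$ for $\sigma=0$ and every $\tau>0$, we conclude that
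$$|T_0|\xrightarrow{D}|N(0,\psi^2)|.\tag{A.13}$$

For $\sigma=\pm1$, formula (1.1) implies $\limsup\mathbb P(\mathcal T\ge0)\le2\Phi(-\tau/\psi)$ in class 1. On the event $\{-\sigma Y>2\tau+1,\ |T_0|\le\tau\}$, the right side of (A.12) exceeds $1/2+o_p(1)$. Combining both signs with (A.13),
$$\limsup_p\mathbb P(|Y|>2\tau+1)\le6\Phi(-\tau/\psi).\tag{A.14}$$

Let $Y'$ be obtained from $Y$ by replacing $u$ with an independent copy $u'$. By Lemma A.1(ii),
$$Y-Y'=p^{-3/4}\sum_iB_{ii}(u_i^2-u_i'^2)+o_p(1).$$
Given $B$, the summands are independent and symmetric. For such summands, Lévy's inequality states that $\mathbb P(\max_i|\cdot|>x)\le2\mathbb P(|\sum_i\cdot|>x)$. By Proposition A.1(a) with $q=2$, at least half of the $B_{ii}$ exceed $1/2$ with probability tending to one. Put $\pi(s)=\mathbb P(|u_1^2-u_1'^2|>s)$ and $x=4\tau+3$. Then (A.14) gives
$$\limsup_p\big[1-\{1-\pi(2xp^{3/4})\}^{p/2}\big]\le2\limsup_p\mathbb P(|Y-Y'|>x-1)\le24\Phi(-\tau/\psi).$$
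For large $\tau$, this yields $\limsup_pp\,\pi(2xp^{3/4})\le C\Phi(-\tau/\psi)$. Since $\pi$ is monotone and $p$ runs through all large integers,
$$\limsup_{s\to\infty}s^{4/3}\pi(s)\le C(8\tau+6)^{4/3}\Phi(-\tau/\psi).$$
Letting $\tau\to\infty$ shows that $s^{4/3}\pi(s)\to0$. The claim follows because $\pi(s)\ge\mathbb P(\xi^2>s+2)\,\mathbb P(\xi^2\le2)\ge\frac12\mathbb P(\xi^2>s+2)$. This completes part (ii).

**Necessity in part (i).** Let the generalized QDA obey (1.1), and assume without loss of generality that $\lambda=c_1/c_2>1$. The previous argument gives $\mathrm M(5/2)$. Since $g(s)\le s^{5/4}$ for $s\ge0$, we have $h(t)=O(t^{-1/4})$. We first show that, for $\gamma\ge1/4$,
$$b_p=o(p^{1-\gamma})\quad\Longrightarrow\quad\mathbb P(\xi^2>t)=o(t^{-1-\gamma}).\tag{A.15}$$

On $(0,\infty)$, $g(s)$ increases and $g(s)/s^2$ decreases. So $h(t)/k\le h(kt)\le kh(t)$ for $k\ge1$. The choice $p=\lfloor c_1t\rfloor$ gives $n_1\sim t$ and $n_2\sim\lambda t$. The hypothesis of (A.15) therefore implies, for each $\epsilon>0$ and all large $t$,
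$$h(t)\le\lambda^{1/8}h(\lambda t)+\epsilon t^{-\gamma}.$$
Iterate this inequality. Since $\lambda^{k/8}h(\lambda^kt)\to0$ as $k\to\infty$, we obtain $h(t)\le\epsilon t^{-\gamma}/(1-\lambda^{-1/8})$. Now (A.15) follows from $h(t)\ge g(1)\,t\,\mathbb P(\xi^2>t)$.

For two identical classes, (A.10) and Theorem 2.1 give, under $\mathrm M(q)$,
$$\sqrt p\,T_0=b_p+\psi\sqrt p\,Z_1+o_p(\rho_p).\tag{A.16}$$
First take $q=5/2$, so that $\rho_p=p^{3/5}$. By (A.13), $T_0$ is tight, so $b_p=o(p^{3/5})$. By (A.15), $\mathbb P(\xi^2>t)=o(t^{-7/5})$. Since $7/5>4/3$, $\mathrm M(8/3)$ holds.

We may therefore take $q=8/3$ in (A.16), which gives $T_0=b_p/\sqrt p+\psi Z_1+o_p(1)$. The probability $\mathbb P(|N(b,\psi^2)|>1)$ is strictly increasing in $|b|$, so (A.13) forces $b_p=o(\sqrt p)$. A second use of (A.15) gives $\mathbb P(\xi^2>t)=o(t^{-3/2})$, as required. ∎

### A.6 Proof of Theorem 3.3

(i) In the notation of Section A.3, a point from class 1 has
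$$\mathcal T^O=u^T(I-\Theta)u-2d^T\Gamma u-|d|^2+\log\det\Theta .$$
The linear term has variance at most $4\Lambda K_1$. So Lemma A.1(ii) and (A.9) give $\mathcal T^O=-K_1+o_p(K_1+\rho_p)=-K_1(1+o_p(1))$. If $q<8/3$, then $\sqrt p=o(\rho_p)$, and Theorem 2.2 gives the same expansion for $\mathcal T^L$. Class 2 is symmetric.

(ii) Since $R$ is conditional on the training data, it suffices to treat an arbitrary sequence of nonrandom polynomials $F(z)=z^TMz+b^Tz+b_0$ with $M$ symmetric. Constant polynomials give $R=1/2$, so assume that $F$ is nonconstant. We have
$$2R-1=\mathbb P\{F((1+\epsilon_p)u)<0\}-\mathbb P\{F(u)<0\}.$$
Put $a=\nu/2\in(1,2)$, $w=\operatorname{diag}M$ and $\sigma^2=\|M\|_F^2+|b|^2$. Rescale $F$ so that $\max(\sigma,|w|_a)=1$, and pass to a subsequence on which $\sigma\to\sigma_0$. Since $|w|_1\le p^{1-1/a}$,
$$\mathbb E|F((1+\epsilon_p)u)-F(u)|\le C\epsilon_p(|w|_1+\sigma)\to0 .$$
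It therefore suffices to show that $\limsup_p\mathbb P(|F(u)|\le t)\to0$ as $t\downarrow0$.

*Case $\sigma_0>0$.* Write $u_i=\sqrt{\tau_i}N_i$, where the $N_i$ are standard normal, the $(\nu-2)/\tau_i$ are $\chi^2_\nu$, and all are independent. Given the $\tau_i$, the variance of $F(u)$ is
$$V=2\sum_{i,j}M_{ij}^2\tau_i\tau_j+\sum_ib_i^2\tau_i .$$
Jensen's inequality, with weights $M_{ij}^2/\sigma^2$ and $b_i^2/\sigma^2$, gives $\mathbb E(\sigma^2/V)\le\max(\mathbb E\tau_1^{-2},\mathbb E\tau_1^{-1})<\infty$. By (F5), $\mathbb P(|F(u)|\le t)\le C(t/\sigma)^{1/2}$.

*Case $\sigma_0=0$.* Now $|w|_a=1$ for large $p$, $\max_i|w_i|\to0$, and $F(u)=\sum_iw_iu_i^2+b_0+o_p(1)$. Let $\varphi$ be the characteristic function of $u_1^2$. For $0<|s|\le1$, the form of the Student density gives
$$1-|\varphi(s)|^2=\mathbb E\{1-\cos(s(u_1^2-u_2^2))\}\ge(1-\cos1)\,\mathbb P\Big(\frac2{|s|}\le u_1^2\le\frac3{|s|},\ u_2^2\le1\Big)\ge2c_0|s|^a$$
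for some $c_0>0$. Fix $t>0$. For large $p$ and all $|s|\le1/t$, it follows that
$$\prod_i|\varphi(sw_i)|\le\exp(-c_0|s|^a|w|_a^a)=e^{-c_0|s|^a}.$$
By (F6), $\limsup_p\mathbb P(|F(u)|\le t)\le Ct$. ∎
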